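# A PERIMETER LAW FOR REGION-OF-INTEREST ESTIMATION IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the tracer content $\Phi(f)=\int_S f$ of a given interior region $S$ can be estimated from $n$ emissions, when the density $f$ is bounded above and away from 0. Over sup-norm neighborhoods of $f$, the minimax squared error has order $(\log n)/n$ if and only if $S$ has finite perimeter. We find the exact local constant when $f$ is continuous, and for every such $f$ when $\partial S$ is smooth and almost nowhere flat. Up to an explicit factor, it is the boundary integral of the harmonic mean of the sinogram over tangent lines. Under these conditions filtered backprojection attains the constant in the plane, and a data-driven reweighting attains it in every dimension. Hölder smoothness of order $\beta$ only divides the constant by $1+\beta$. We also find the exact constant for planar polygons, without attenuation, when $f$ has one-sided limits along the lines containing the edges. There the range conditions of the Radon transform can improve on filtered backprojection by an arbitrarily large factor.

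**Key words.** Minimax estimation, Radon transform, Sets of finite perimeter

**AMS subject classifications.** 62G05, 44A12, 92C55

## 1. Introduction

Quantitative emission tomography (ET) usually reports the amount of tracer in a region of interest. This task motivated Kuruc [16] to determine the least variance of an unbiased estimator of $\int\phi f$. He showed that the range conditions of the Radon transform allow an improvement on filtered backprojection (FB). His theory needs $\phi$ to be smooth, and he set the indicator of a region aside as ill-posed. He also left open when the improvement on FB is substantial.

We solve the problem for indicators, within Kuruc's class of bounded images. In his planar model, if $f$ is continuous and $S$ has finite perimeter, or if $f$ is arbitrary in the class and $\partial S$ is smooth and curved, the local minimax risk is asymptotic to
$$\frac{\log n}{4\pi n}\int_{\partial S}Rf(\text{tangent line at }x)\,d\sigma(x).$$
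Here $R$ is the Radon transform and $\sigma$ is arc length. FB with frequency cutoff $\sqrt n$ attains this risk, so the range conditions give no gain at leading order.

They do give a gain in two situations. In three dimensions each boundary point has a pencil of tangent lines. FB pays the arithmetic mean of the sinogram over the pencil, while the optimal estimator pays the harmonic mean. In the plane, a gain appears when a straight edge of $S$ lies along a jump of $f$.

### 1.1. Mathematical Model

Let $D$ be the open unit ball in $\mathbb R^d$, $d\ge2$. Write lines as $l=(\theta,y)$, with direction $\theta\in S^{d-1}$ and $y\perp\theta$. Put $dl=dy\,d\theta$, where $d\theta$ is the uniform probability measure. Let $Rf(l)$ be the integral of $f$ over $l$.

Each of $n$ independent emissions has a location with density $f$ on $D$ and a uniform direction, so its line has density $Rf$. The line is observed with known probability $a(l)$. Otherwise we learn only that it was lost.

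We assume that $a$ is continuous, independent of orientation, and positive exactly when $\theta$ lies in an open set $\Theta$. We require that every vector be orthogonal to some element of $\Theta$ (Orlov's condition). This allows for attenuation in positron tomography and, when $d\ge3$, for a limited acceptance angle. The model of [16] is $d=2$, $a\equiv1$.

### 1.2. Regions

A *region* is a Borel set $S$ of positive volume whose closure lies in $D$. We write $\Phi(f)=\int_Sf$. The region has *finite perimeter* if $\nabla1_S$ is a finite measure. In that case $\nabla1_S=-\nu\sigma$, where $\sigma$ is surface measure on the reduced boundary and $\nu$ is the unit normal [1, ch. 3].

Let $\langle w\rangle_\xi$ denote the average of $w(\theta)$ over unit vectors $\theta\perp\xi$. Define a measure $\mu$ on *tangent pairs* $(x,\theta)$ by
$$\int c\,d\mu=\int\langle c(x,\cdot)\rangle_{\nu(x)}\,d\sigma(x).$$
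A function of lines is evaluated at $(x,\theta)$ by using the line through $x$ with direction $\theta$. Set
$$Q(x)=\Big\langle\frac a{Rf}(x,\cdot)\Big\rangle_{\nu(x)},\qquad V=\frac1{2\pi\kappa}\int\frac{d\sigma}{Q},\qquad \kappa=\frac{2\pi|S^{d-2}|}{|S^{d-1}|}.\tag{1.1}$$
Thus $\kappa=2$ for $d=2$ and $\kappa=\pi$ for $d=3$.

### 1.3. Image Model

Let $\mathcal P$ be the set of Borel probability densities on $D$ that are bounded above and away from 0. For $f\in\mathcal P$, the function $Q$ is bounded above and away from 0.

DEFINITION 1.1. Let $f\in\mathcal P$ and let $S$ be a region of finite perimeter. The pair $(f,S)$ is *regular* if at least one of the following holds.

(A) $Rf$ is continuous at $\mu$-almost every tangent line.

(B) $S$ is a $C^\infty$ domain whose second fundamental form is nonzero at $\sigma$-almost every boundary point.

Condition (A) holds for all regions of finite perimeter if $f$ is continuous. Condition (B) puts no further restriction on $f$. Under (B), Lemma A.1 shows that changing $f$ on a null set does not change $V$.

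### 1.4. Statistical Framework

Let $\|\cdot\|_0$ be the supremum norm on $D$. For $\beta>0$, let $\|\cdot\|_\beta\ge\|\cdot\|_0$ be the Hölder norm of order $\beta$. Fix $\beta\ge0$, $\varepsilon>0$ and $f\in\mathcal P$ with $\|f\|_\beta<\infty$. The local minimax risk is
$$M_n=\inf_T\ \sup\big\{E_{f'}(T-\Phi(f'))^2:\ f'\in\mathcal P,\ \|f'-f\|_\beta\le\varepsilon\big\}.$$
The infimum is over all estimators, including biased and nonlinear ones. The main case is $\beta=0$. Throughout,
$$K=n^{1/(2+2\beta)},$$
and constants $C$ do not depend on $n$.

### 1.5. Relation to Previous Work

Huesman [14] evaluated regional totals directly from projections. Bickel and Ritov [2] studied linear functionals and the effect of detector binning. Kuruc [16] is the closest predecessor. Minimax estimation of the image or its point values, under smoothness assumptions, is treated in [15], [4] and [3]. The theory of Donoho and Liu [8] reduces the order of the risk for a linear functional to a modulus of continuity. We know of no earlier exact constant, or perimeter criterion, for regions in ET.

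Several ingredients are borrowed. The logarithmic growth of the $H^{1/2}$ norm of a smoothed indicator is due to Figalli and Jerison [10], with an exact formula by Hernández [13]. Lemma 2.2 is a weighted version of that formula. Detecting perimeter by differences of translates is classical; see [6]. Proposition 2.4 follows the idea of microlocal defect measures [11], [18]. The filters (4.1) are of the type used in [5], [7]. Treating the information operator as locally shift-invariant is a familiar approximation [9]. The lower bounds use the van Trees inequality [12].

### 1.6. Outline of Paper

Section 2 shows that the variance produced by a sharp boundary concentrates on its tangent lines. Section 3 proves lower bounds. Section 4 constructs matching estimators and contains the main result, Theorem 4.4. Polygons are treated in §5, and §6 discusses the results. The appendix contains the estimate needed under (B).

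## 2. Filtered Edges

### 2.1. Preliminaries

We use $\hat u(\xi)=\int e^{-ix\cdot\xi}u(x)\,dx$. By the projection theorem [17, ch. II], the Fourier transform of $Ru(\theta,\cdot)$ is the restriction of $\hat u$ to $\theta^\perp$. Hence, for real $u,v\in L^1\cap L^2$ and bounded $w$,
$$\int w(\theta)\,Ru\,Rv\,dl=\frac{\kappa}{(2\pi)^d}\int\frac{\langle w\rangle_\xi}{|\xi|}\,\hat u\,\overline{\hat v}\,d\xi.\tag{2.1}$$
In particular, $R$ is bounded from $L^1\cap L^2$ to $L^2$.

DEFINITION 2.1. Fix a smooth even function $\eta$, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. In any dimension, $P_K$ denotes the Fourier multiplier $\eta(|\xi|/K)$. For a smooth, real, even function $m$ on the sphere, let $\Lambda^m$ be the multiplier $|\xi|m(\xi/|\xi|)$, and put
$$\Lambda^m_K=\Lambda^m(P_K-P_1).$$
We omit $m$ when $m=1$. Also fix $\zeta\in C_c^\infty(D)$, nonnegative and equal to 1 near $\overline S$.

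Define $k$ by $\hat k(\xi)=-|\xi|^2\eta'(|\xi|)m(\xi/|\xi|)$. It is an even Schwartz function with all moments zero. With $k_\lambda(x)=\lambda^dk(\lambda x)$, we have
$$\Lambda_K^mu=\int_1^Kk_\lambda*u\,d\lambda.\tag{2.2}$$
For bounded $u$ of compact support and any $\gamma\ge0$, this gives
$$\|\Lambda_K^mu\|_\gamma\le CK^{1+\gamma},\qquad \sup|R\Lambda_K^mu|\le CK.\tag{2.3}$$
It also shows that, outside any fixed neighborhood of $\operatorname{supp}u$, the function $\Lambda_K^mu$ and its derivatives are bounded and rapidly decreasing, uniformly in $K$.

For the rest of this section $S$ has finite perimeter. If $u=\chi1_S$ with $\chi$ smooth, then $\|u(\cdot+z)-u\|_{L^1}\le C|z|$. Therefore
$$\|u-P_Ku\|_{L^1}+\|u-P_Ku\|_{L^2}^2\le C/K.\tag{2.4}$$

### 2.2. The Energy of a Jump

LEMMA 2.2. *For real smooth $\chi_1,\chi_2$,*
$$\frac1{\log K}\int\chi_11_S\,\Lambda_K^m(\chi_21_S)\,dx\longrightarrow\frac1\pi\int\chi_1\chi_2\,m(\nu)\,d\sigma.$$
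*The limit is the same if $P_K-P_1$ is replaced by its square.*

*Proof.* By polarization, take $\chi_1=\chi_2=\chi$, and put $u=\chi1_S$.

The difference quotients $\lambda[1_S(\cdot+z/\lambda)-1_S]$ converge weakly to the measure $z\cdot\nabla1_S$, and their total variations do not exceed that of the limit. Their absolute values therefore converge weakly to $|z\cdot\nu|\sigma$. The square of a difference of indicators equals its absolute value, and $\chi$ is smooth. Thus
$$\lambda\|u(\cdot+z/\lambda)-u\|_{L^2}^2\longrightarrow\int\chi^2|z\cdot\nu|\,d\sigma,$$
and the left side is at most $C|z|$. Since $\int k=0$, dominated convergence gives
$$\lambda\int u\,(k_\lambda*u)=-\frac\lambda2\int k(z)\|u(\cdot+z/\lambda)-u\|_{L^2}^2\,dz\longrightarrow-\frac12\int\chi^2\int k(z)|z\cdot\nu|\,dz\,d\sigma.$$
Using $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos rt)r^{-2}dr$, we find
$$-\frac12\int k(z)|z\cdot\nu|\,dz=\frac1{2\pi}\int_{\mathbb R}\frac{\hat k(r\nu)}{r^2}\,dr=\frac{m(\nu)}\pi.$$
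The first assertion now follows from (2.2).

Squaring the cutoff changes the multiplier only where $1\le|\xi|\le2$ or $K\le|\xi|\le2K$. By (2.4), these frequencies contribute $O(1)$. □

### 2.3. Concentration on Tangent Lines

DEFINITION 2.3. An *edge filter* is a finite sum
$$\psi_K=\sum_iw_i(\theta)\,R\Lambda_K^{m_i}(\chi_i1_S),$$
where $w_i,m_i,\chi_i$ are real, smooth and independent of $K$, and the $m_i$ are even. Its *symbol* is
$$s(x,\theta)=\sum_iw_i(\theta)m_i(\nu(x))\chi_i(x).$$

PROPOSITION 2.4. *For an edge filter and a bounded continuous function $c$ of lines,*
$$\frac1{\log K}\int c\,\psi_K^2\,dl\longrightarrow\frac\kappa\pi\int c\,s^2\,d\mu.\tag{2.5}$$
*If $(f,S)$ is regular, (2.5) remains true with $c$ replaced by $c\,\Gamma(Rf)$, for any Lipschitz function $\Gamma$.*

*Proof.* For two edge filters, (2.1) and Lemma 2.2 give
$$\frac1{\log K}\int\psi_K\psi_K'\,dl\longrightarrow\frac\kappa\pi\int ss'\,d\mu.\tag{2.6}$$

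Let $p(\theta,y)$ be a polynomial. Every point $x$ on the line $(\theta,y)$ satisfies $y=x-(x\cdot\theta)\theta$. We can therefore move $p$ inside the line integral, where it becomes a polynomial in $(\theta,x)$.

Commuting a monomial in $x$ with $\Lambda_K^m$ produces derivatives of the multiplier of order at least one. These are bounded uniformly in $K$ and vanish for $|\xi|<1$. By (2.1), the resulting terms are bounded in $L^2(dl)$. Hence $p\psi_K$ is an edge filter with symbol $ps$, up to a term bounded in $L^2$.

Now (2.6) gives (2.5) for every polynomial $c$. The limiting measure has compact support, so convergence of moments implies weak convergence. This proves the first assertion.

Under (A), $c\,\Gamma(Rf)$ is bounded and is continuous almost everywhere for the limiting measure, which suffices.

Under (B), approximate $f$ in $L^1$ by uniformly bounded functions $f_j$ continuous on $\overline D$. Then (2.5) applies to $c\,\Gamma(Rf_j)$, and
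$$|\Gamma(Rf)-\Gamma(Rf_j)|\le CR|f-f_j|.$$
By Lemma A.1, the errors on both sides of (2.5) tend to 0 as $j\to\infty$. □

## 3. Lower Bounds

For bounded $\delta$ with compact support in $D$ and $\int\delta=0$, the Fisher information of one emission in the direction $\delta$ is
$$I(\delta)=\int\frac{a(R\delta)^2}{Rf}\,dl+\frac{\big(\int aR\delta\,dl\big)^2}{\int(1-a)Rf\,dl}.$$
The second term comes from lost emissions and is omitted if its denominator is zero. Since $\int R\delta\,dl=0$, the Cauchy–Schwarz inequality gives
$$I(\delta)\le\int\frac{(R\delta)^2}{Rf}\,dl.\tag{3.1}$$

LEMMA 3.1. *Suppose such functions $\delta_K$ satisfy $\|\delta_K\|_\beta=O(\sqrt n)$. For each $0<c<1$ there is a constant $C$ such that*
$$nM_n\ge\frac{c\,\Phi(\delta_K)^2}{I(\delta_K)+C}.$$

*Proof.* Choose $b>0$ so small that, for $|t|\le b/\sqrt n$, the density $f+t\delta_K$ is at least $cf$ and lies within $\varepsilon$ of $f$. Along this path the information in the sample is at most $nI(\delta_K)/c$.

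Give $t$ the cosine-squared prior on this interval, whose Fisher information is $\pi^2n/b^2$. The van Trees inequality [12] bounds the Bayes risk for $t$ from below by the reciprocal of the sum of the mean sample information and the prior information. Since $\Phi(f+t\delta_K)=\Phi(f)+t\Phi(\delta_K)$, the result follows. □

PROPOSITION 3.2. *If $(f,S)$ is regular, then $\liminf nM_n/\log n\ge V/(1+\beta)$.*

*Proof.* For smooth $\chi$, put
$$\delta_K=\zeta\big(\Lambda_K(\chi1_S)-c_K\big),$$
with the constant $c_K$ chosen so that $\int\delta_K=0$. The function $\Lambda_K(\chi1_S)$ has integral zero and is uniformly rapidly decreasing where $\zeta\ne1$. Hence $c_K=O(1)$, and $\delta_K-\Lambda_K(\chi1_S)$ is bounded in $L^1\cap L^2$. By (2.3), $\|\delta_K\|_\beta=O(\sqrt n)$.

On lines meeting $\operatorname{supp}\zeta$, $Rf$ is at least some $u_0>0$. Apply Lemma 2.2, and Proposition 2.4 with $\Gamma(u)=1/\max(u,u_0)$, to obtain
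$$\frac{\Phi(\delta_K)}{\log K}\to\frac1\pi\int\chi\,d\sigma,\qquad\frac1{\log K}\int\frac{a(R\delta_K)^2}{Rf}\,dl\to\frac\kappa\pi\int\chi^2Q\,d\sigma.\tag{3.2}$$

For smooth compactly supported $c(l)$, moving the filter onto $c$ shows that $\int cR\delta_K\,dl=O(1)$. Approximate $a$ uniformly by such functions on the lines meeting $D$. Since $\|R\delta_K\|_{L^2}^2=O(\log K)$, the second term of $I(\delta_K)$ is $o(\log K)$.

Lemma 3.1 now gives
$$\liminf\frac{nM_n}{\log K}\ge\frac{(\int\chi\,d\sigma)^2}{\pi\kappa\int\chi^2Q\,d\sigma}.$$
As $\chi\to1/Q$ in $L^2(\sigma)$, the right side tends to $2V$. Finally, $2\log K=(\log n)/(1+\beta)$. □

PROPOSITION 3.3. *Let $\beta=0$ and $f\in\mathcal P$. If the region $S$ does not have finite perimeter, then $nM_n/\log n\to\infty$.*

*Proof.* Let $r$ be half the distance from $S$ to $\partial D$, and put
$$\delta_K(x)=\int_{1/K<|z|<r}\frac{1_S(x)-1_S(x+z)}{|z|^{d+1}}\,dz.$$
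This function has integral zero, is bounded by $CK=C\sqrt n$, and is supported in a fixed compact subset of $D$. It is obtained from $1_S$ by a multiplier lying between 0 and $C|\xi|$. Writing $E_K=\Phi(\delta_K)$, we get $I(\delta_K)\le CE_K$ from (2.1) and (3.1). Moreover,
$$E_K=\frac{|S^{d-1}|}2\int_{1/K}^r\left[\int\frac{\|1_S(\cdot+t\theta)-1_S\|_{L^1}}t\,d\theta\right]\frac{dt}t.$$

If the inner quotient has finite lower limit as $t\to0$, then $\theta\cdot\nabla1_S$ is a finite measure. By hypothesis, all such $\theta$ lie in a proper subspace. Fatou's lemma shows that the bracket tends to infinity. Thus $E_K/\log K\to\infty$, and Lemma 3.1 completes the proof. □

## 4. Efficient Estimators

In this section $S$ has finite perimeter unless stated otherwise.

### 4.1. Locally Weighted Filters

Call $w$ a *weight* if it is smooth, even, nonnegative, compactly supported in $\Theta$, and $\langle w\rangle_\xi>0$ for all $\xi\ne0$. Weights exist by Orlov's condition and compactness. For a Schwartz function $\phi$, put
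$$F_w\phi=w(\theta)\,R\Lambda^m\phi,\qquad m(\xi)=\frac1{\kappa\langle w\rangle_\xi}.\tag{4.1}$$
The function $\Lambda^m\phi$ is smooth and $O(|x|^{-d-1})$. Therefore (2.1) gives
$$\int F_w\phi\,Ru\,dl=\int\phi u\,dx\qquad(u\in L^1\cap L^2).\tag{4.2}$$

DEFINITION 4.1. A *design* is a finite family of weights $w_i$ and functions $\chi_i\in C_c^\infty(D)$ with $\sum\chi_i=1$ on $\overline S$. Its generator is
$$\psi=\sum_iF_{w_i}P_K(\chi_i1_S).$$
For one emission, let $Y=\psi(l)/a(l)$ if its line $l$ is observed, and $Y=0$ otherwise. The estimator of the design is the sample mean of $Y$. When $\Theta$ is the whole sphere, the *FB estimator* is the one given by the single weight $w=1$. Set
$$U=\frac1{2\pi\kappa}\int\Big(\sum_i\frac{\chi_i(x)w_i(\theta)}{\langle w_i\rangle_{\nu(x)}}\Big)^2\,\frac{Rf}a\,d\mu,\tag{4.3}$$
where the integrand is zero for $\theta\notin\Theta$.

PROPOSITION 4.2. *For a fixed design, all $f'\in\mathcal P$ and $n\ge2$,*
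$$E_{f'}Y=\int f'P_K1_S,\qquad|E_{f'}Y-\Phi(f')|\le C\|f'\|_\beta\,n^{-1/2},$$
$$|Y|\le C\sqrt n,\qquad E_{f'}Y^2\le C\|f'\|_0\log n.$$
*If $(f,S)$ is regular, then $E_fY^2/\log n\to U/(1+\beta)$.*

*Proof.* The mean is given by (4.2). For $\beta=0$, the bias bound is (2.4).

For $\beta>0$, replacing $f'$ by $\zeta f'$ changes the bias by $O(K^{-N}\|f'\|_0)$ for every $N$. Since $(1-P_K)P_{K/2}=0$, what remains is at most
$$\|1_S-P_K1_S\|_{L^1}\,\sup|\zeta f'-P_{K/2}(\zeta f')|\le CK^{-1-\beta}\|f'\|_\beta.$$

The generator is an edge filter plus a fixed function in $L^2\cap L^\infty$. Also, $a$ is bounded below on lines that meet $D$ and have direction in the support of some $w_i$. Since $E_{f'}Y^2=\int\psi^2Rf'/a\,dl$, the other assertions follow from (2.3) and Proposition 2.4. □

PROPOSITION 4.3. *The infimum of $U$ over all designs is $V$. There is a countable family of designs, independent of $f$, with the same infimum.*

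*Proof.* Write $q=a/Rf$. The sum in (4.3) has average 1 on each tangent pencil, so the Cauchy–Schwarz inequality gives $U\ge V$.

For the converse, fix a weight $\gamma\le1$. On tangent pairs with $\theta\in\operatorname{supp}\gamma$, $q$ lies between positive constants. Approximate it there, $\mu$-almost everywhere, by smooth functions $p(x,\theta)$ that are even in $\theta$ and lie between the same constants.

Take a fine partition of unity $\chi_i$ and points $x_i\in\operatorname{supp}\chi_i$, and put $w_i=\gamma\,p(x_i,\cdot)$. Refine the partition and then let $p\to q$. By dominated convergence, $2\pi\kappa U$ tends to
$$\int\frac{\langle\gamma^2q\rangle_\nu}{\langle\gamma q\rangle_\nu^2}\,d\sigma\le\int\frac{d\sigma}{\langle\gamma q\rangle_\nu}.$$
Letting $\gamma\uparrow1_\Theta$ proves the first assertion.

For the second, exhaust $\Theta$ by compact sets. For each of them, consider the designs whose weights are supported in it. Choose countably many whose sums in (4.3) are dense in $L^2(\mu)$ among all such sums. For those directions $Rf/a$ is bounded, so $U$ is continuous in the $L^2(\mu)$ norm. □

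### 4.2. The Perimeter Law

THEOREM 4.4. *Let $(f,S)$ be regular, with $\beta\ge0$ and $\|f\|_\beta<\infty$. For every $\varepsilon>0$,*
$$\frac V{1+\beta}\le\liminf_{n\to\infty}\frac{nM_n}{\log n}\le\limsup_{n\to\infty}\frac{nM_n}{\log n}\le\Big(1+\frac\varepsilon{\inf f}\Big)\frac V{1+\beta}.$$
*The upper bound is achieved by estimators $T_n$ whose construction depends only on $S$, $a$ and $\beta$. There are also statistics $\hat v_n$, constructed without knowledge of $f$, such that under $f$*
$$\frac{\hat v_n}{\log n}\to\frac V{1+\beta}\ \text{ in probability},\qquad\frac{T_n-\Phi(f)}{\sqrt{\hat v_n/n}}\Rightarrow N(0,1).$$

*Proof.* The lower bound is Proposition 3.2.

Enumerate the designs of Proposition 4.3. Let $Y_j$ be the corresponding variables and put $v_j=E_{f'}Y_j^2$. Choose increasing constants $C_j\ge1$ such that
$$|Y_j|\le C_j\sqrt n,\qquad v_j\le C_j\|f'\|_0\log n.$$
Let $j_n\to\infty$ so slowly that $j_nC_{j_n}^{3/2}=o((\log n)^{1/4})$.

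Use the first $N=\lceil n/\sqrt{\log n}\rceil$ emissions to compute the empirical second moments $\tilde v_j$ of $Y_j$, for $j\le j_n$. Let $\hat\jmath$ minimize them, and let $\hat v_n$ be the minimum. Let $T_n$ be the mean of $Y_{\hat\jmath}$ over the remaining emissions. Uniformly over the neighborhood of $f$,
$$E_{f'}\max_{j\le j_n}|\tilde v_j-v_j|\le\sum_{j\le j_n}\big(C_j^2nv_j/N\big)^{1/2}=o(\log n).\tag{4.4}$$
Consequently,
$$E_{f'}v_{\hat\jmath}\le\min_{j\le j_n}v_j+o(\log n).\tag{4.5}$$

All the $Y_j$ have the same mean, so the risk of $T_n$ is at most $E_{f'}v_{\hat\jmath}/(n-N)+O(1/n)$. Since $f'\le(1+\varepsilon/\inf f)f$, Propositions 4.2 and 4.3 give the upper bound.

Now take $f'=f$, and let $\delta_K$ be as in Proposition 3.2. By (4.2) and the Cauchy–Schwarz inequality, for every $j$,
$$v_j\ge\frac{\big(\int\delta_KP_K1_S\big)^2}{\int a(R\delta_K)^2/Rf\,dl}.$$
By (2.3) and (2.4), $\int\delta_KP_K1_S=\Phi(\delta_K)+O(1)$. Applying (3.2) and letting $\chi\to1/Q$, we obtain
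$$\liminf_n\ \inf_j\frac{v_j}{\log n}\ge\frac V{1+\beta}.$$
With (4.4) and (4.5), this shows that $v_{\hat\jmath}/\log n$ and $\hat v_n/\log n$ tend in probability to $V/(1+\beta)>0$.

Conditionally on the first $N$ emissions, the summands of $T_n$ are independent and identically distributed, have variance $v_{\hat\jmath}-O(1)$, and are bounded by $o(\sqrt{n\log n})$. Lindeberg's theorem applies. The bias is $O(n^{-1/2})$ and is negligible on this scale. □

COROLLARY 4.5. *Let $(f,S)$ be regular and let $\Theta$ be the whole sphere. The risk of FB at $f$ is asymptotic to*
$$\frac{\log n}{(1+\beta)n}\cdot\frac1{2\pi\kappa}\int\Big\langle\frac{Rf}a\Big\rangle_\nu\,d\sigma.$$
*For $d=2$, FB attains the constant of Theorem 4.4. For $d\ge3$, it does so if and only if $Rf/a$ is almost everywhere constant on almost every tangent pencil.*

*Proof.* Use Proposition 4.2 with $w=1$, and compare the arithmetic and harmonic means. In the plane, a tangent pencil consists of one line. □

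COROLLARY 4.6. *Let $\beta=0$, let $f\in\mathcal P$ be arbitrary, and let $S$ be any region. Then $M_n$ has order $(\log n)/n$ if and only if $S$ has finite perimeter.*

*Proof.* Necessity is Proposition 3.3. If $S$ has finite perimeter, Proposition 4.2 gives the upper bound.

For the lower bound, take $\chi=1$ in the definition of $\delta_K$ in Proposition 3.2. By Lemma 2.2, $\Phi(\delta_K)$ has order $\log K$. By (3.1) and (2.6), $I(\delta_K)=O(\log K)$. Neither fact needs regularity, and Lemma 3.1 applies. □

EXAMPLE 4.7. Take $d=2$, $a\equiv1$, $\beta=0$ and $f$ uniform. Let $S$ be the centered disk of radius $r<1$. On its tangent lines $Rf=2\pi^{-1}\sqrt{1-r^2}$, so
$$V=\pi^{-1}r\sqrt{1-r^2}.$$
If the emission points were observed, the sample proportion would have variance $r^2(1-r^2)/n$.

## 5. Straight Edges

### 5.1. The Constant for a Polygon

In this section $d=2$, $a\equiv1$, $\beta=0$, and the region $S$ is a simple polygon.

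For each line $L$ containing an edge, choose orthonormal coordinates $(t,y)$ with $L=\{y=0\}$. Let $J=L\cap D$ and
$$e(t)=1_S(t,0+)-1_S(t,0-).$$
Assume that $f_\pm(t)=\lim_{y\to0\pm}f(t,y)$ exist for almost every $t\in J$. Put
$$g_\pm=\int_Jf_\pm,\qquad g=\frac{g_++g_-}2,\qquad\rho=\frac{g^2}{g_+g_-}\ge1.$$

Let $H$ be the Hilbert transform, the unitary multiplier $-i\operatorname{sgn}\xi$ on $L^2(\mathbb R)$. Define
$$W=H^*(1_J+\rho1_{J^c})H,$$
and let $W_J$ be its compression to $L^2(J)$. All these objects depend on $L$. We write $(\cdot,\cdot)$ for the $L^2$ inner product.

THEOREM 5.1. *Let $f\in\mathcal P$ have these one-sided limits on each $L$, and put*
$$V_*=\frac1{4\pi}\sum_Lg\,(e,W_J^{-1}e).$$
*Then*
$$V_*\le\liminf\frac{nM_n}{\log n}\le\limsup\frac{nM_n}{\log n}\le\Big(1+\frac\varepsilon{\inf f}\Big)V_*.$$
*The corresponding constant for FB at $f$ is $(4\pi)^{-1}\sum_Lg\,(e,e)$. It exceeds $V_*$ if and only if $g_+\ne g_-$ for some $L$.*

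We first compute the transform of a model edge. Parametrize lines by $y=\alpha(t-\tau)$, which omits only a null set. For functions independent of orientation,
$$dl=\pi^{-1}(1+\alpha^2)^{-3/2}|\alpha|\,d\alpha\,d\tau.$$
Let $p_K$ be the kernel of $P_K-P_1$ on $\mathbb R$. For real $A,B\in C_c^\infty(\mathbb R)$, set
$$v_K(t,y)=A(t)\,Hp_K(y)+B(t)\,p_K(y).$$

LEMMA 5.2. *Let $c(\alpha,\tau)$ be bounded, with limits $c_\pm(\tau)$ as $\alpha\to0\pm$. Then*
$$\frac1{\log K}\int c\,(Rv_K)^2\,dl\longrightarrow\frac1\pi\sum_\pm\int c_\pm\,(B\mp HA)^2\,d\tau.$$

*Proof.* Since $p_K$ is even and $Hp_K$ is odd, scaling gives
$$Rv_K=\frac{\sqrt{1+\alpha^2}}{|\alpha|}\,Z_{K,\alpha}(\tau),\qquad Z_{K,\alpha}=(P_{K|\alpha|}-P_{|\alpha|})\big(B-\operatorname{sgn}(\alpha)HA\big).$$
The integral is therefore
$$\frac1\pi\int\Big[\int c\,Z_{K,\alpha}^2\,d\tau\Big]\frac{d\alpha}{|\alpha|\sqrt{1+\alpha^2}}.$$
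The bracket is bounded, so $|\alpha|>1$ contributes $O(1)$. It is $O(K|\alpha|)$ because $\hat A$ and $\hat B$ are bounded, so $|\alpha|<1/K$ also contributes $O(1)$. As $\alpha\to0\pm$ with $K|\alpha|\to\infty$, the bracket tends to $\int c_\pm(B\mp HA)^2$. Integration over $1/K<|\alpha|<1$ gives the result. □

Taking $c$ to vanish near $L$ shows that $(Rv_K)^2/\log K$ concentrates at $L$. Cross terms between distinct lines, with bounded weights, are therefore $o(\log K)$.

### 5.2. Proof of Theorem 5.1

By dominated convergence, as $\alpha\to0\pm$, $Rf(\alpha,\tau)$ tends to
$$G_\pm(\tau)=\int_{J\cap\{t>\tau\}}f_\pm+\int_{J\cap\{t<\tau\}}f_\mp.$$
We have $G_++G_-=2g$ everywhere and $G_+G_-=g_+g_-$ off $J$.

Define $h_K$ and $\tilde h_K$ by their Fourier transforms $\hat p_K(\lambda)/(i\lambda)$ and $\hat p_K(\lambda)/|\lambda|$. Let $\omega(y)$ be a smooth cutoff equal to 1 near 0, with sufficiently narrow support. As in (2.2), the four functions $p_K$, $Hp_K$, $h_K$, $\tilde h_K$ become bounded families in Schwartz space after multiplication by $1-\omega$.

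*Lower bound.* For each $L$ take $A,B\in C_c^\infty(J)$, and put
$$\delta_K=\sum_L\omega v_K-c_K\zeta,$$
where $c_K=O(1)$ makes the integral zero. Then $\delta_K$ is supported in a fixed compact subset of $D$ and is $O(K)$. It differs from $\sum_Lv_K$ by a term bounded in $L^1\cap L^2$.

We have $\int_z^\infty Hp_K=\tilde h_K(z)$. This equals $\pi^{-1}\log K$ at $z=0$, is nowhere larger in absolute value, and is $O(1)$ for fixed $z\ne0$. Also, $\|p_K\|_{L^1}=O(1)$. Each slice of $S$ with $t$ fixed has a bounded number of endpoints. Dominated convergence thus gives
$$\frac{\Phi(\delta_K)}{\log K}\to\frac1\pi\sum_L(e,A).$$
Lemma 5.2, with $c=1/\max(Rf,u_0)$ and $u_0>0$ small, gives
$$\frac{I(\delta_K)}{\log K}\to\frac1\pi\sum_L\sum_\pm\int\frac{(B\mp HA)^2}{G_\pm}.$$

Both limits are continuous in $A,B\in L^2(J)$. On $J$, the minimum over $B$ of the sum over signs is $2(HA)^2/g$. Off $J$, where $B=0$, that sum is $2\rho(HA)^2/g$. The second limit thus becomes
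$$\frac2\pi\sum_L\frac{(A,W_JA)}g.$$
Letting $A\to gW_J^{-1}e$ in Lemma 3.1 gives $\liminf nM_n/\log K\ge2V_*$. Since $K=\sqrt n$, this is the required bound.

*Upper bound.* Write $F=F_1=\frac12R\Lambda$. By (2.1), $F$ is bounded from $H^{1/2}$ to $L^2$. The idea is to continue each edge outside $D$, which changes the variance but not the mean.

For each $L$, take $A_1,B\in C_c^\infty(\mathbb R\setminus\overline J)$. Use the sample mean of $F\phi_K$, where
$$\phi_K=P_K1_S+\sum_L\omega(y)\big[A_1(t)h_K(y)+B(t)\tilde h_K(y)\big].$$
The added terms vanish on $D$. By (4.2) and (2.4), the bias remains $O(n^{-1/2})$.

To compute the variance, approximate $e$ in $L^2$ by a smooth $A_0$ compactly supported in the open edges on $L$. Put
$$A=A_0+A_1,\qquad\chi_L=eA_0\omega,\qquad u_K=Ah_K+B\tilde h_K.$$
Then $\chi_L1_S$ equals $A_0\omega1_{y>0}$ plus a smooth compactly supported function. The Fourier transform of $\omega1_{y>0}$ is $1/(i\lambda)$ up to a rapidly decreasing term for $|\lambda|\ge1$. Also,
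$$|\eta(|\xi|/K)-\eta(|\xi_2|/K)|\le C|\xi_1|/K.$$
It follows that $P_K(\chi_L1_S)-A_0h_K$ is bounded in $H^{1/2}$. Since $0\le|\xi|-|\xi_2|\le|\xi_1|$, (2.1) also shows that $Fu_K-\frac12Rv_K$ is bounded in $L^2$. Therefore
$$F\phi_K=\frac12\sum_LRv_K+FP_K\Big[\Big(1-\sum_L\chi_L\Big)1_S\Big]+O_{L^2}(1).$$

By (2.6), the squared norm of the middle term, divided by $\log K$, tends to $(2\pi)^{-1}\sum_L\|e-A_0\|_{L^2}^2$. Apply Lemma 5.2 with $c=Rf$ and let $A_0\to e$. This gives
$$\frac1{\log K}\int(F\phi_K)^2Rf\,dl\to\frac1{4\pi}\sum_L\sum_\pm\int G_\pm(B\mp HA)^2,\qquad A=e+A_1.\tag{5.1}$$

The right side is continuous in $A_1,B\in L^2(J^c)$. On $J$, the sum over signs is $2g(HA)^2$. Off $J$, its minimum over $B$ is $2g\rho^{-1}(HA)^2$. Its integral is then $2g(A,W^{-1}A)$.

Among functions $A$ equal to $e$ on $J$, this form is minimized by $A=WW_J^{-1}e$, because $W^{-1}A$ then vanishes off $J$. The minimum is $2g(e,W_J^{-1}e)$. Hence the infimum of the right side of (5.1) is $2V_*$. Together with $f'\le(1+\varepsilon/\inf f)f$, this proves the upper bound.

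*Comparison with FB.* Setting $A_1=B=0$ in (5.1) gives the constant for FB. Write
$$W_J=1+(\rho-1)N,\qquad(A,NA)=\int_{J^c}(HA)^2.$$
The nonnegative operator $N$ is injective. Indeed, if $HA=0$ off $J$, its expansion at infinity shows that every moment of $A$ vanishes. Thus $(e,W_J^{-1}e)<(e,e)$ exactly when $\rho>1$, that is, when $g_+\ne g_-$. □

EXAMPLE 5.3. Let $S$ be a convex polygon and let $f$ be proportional to $1+b1_S$. As $b\to\infty$, $\rho\to\infty$ on every edge line. Since $N$ is injective, the spectral theorem gives $(e,W_J^{-1}e)\to0$. The constant for FB therefore exceeds the optimal one by an arbitrarily large factor. If $S$ is instead a disk, condition (B) holds, and FB attains the optimal constant for every $b$.

## 6. Discussion

For images bounded above and away from 0, a sharp boundary of finite perimeter costs only a logarithm compared with the parametric risk. For regular pairs, no finite amount of Hölder smoothness removes that logarithm. Theorem 4.4 gives asymptotic confidence intervals, and (1.1) shows how the detection probability $a$ affects the best attainable accuracy for a given region.

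The results also identify where the range conditions used in [16] matter for regions. They do not affect the leading term for regular planar pairs. They do affect it when the noise level varies within tangent pencils in three dimensions, and when the sinogram jumps across the line containing a polygon's edge.

These statements concern leading terms. Since $\log n$ grows slowly, lower-order gains may remain appreciable at clinical counts. The estimators of §5 are tuned to the center $f$ of the neighborhood, unlike those of Theorem 4.4. For an arbitrary rough image and an arbitrary region of finite perimeter, we have determined the rate but not the constant.

## Appendix. Curved Boundaries and Rough Images

LEMMA A.1. *Let $S$ satisfy (B), and let $\psi_K$ be an edge filter. If $h_j$ vanish off $D$, $0\le h_j\le1$ and $\|h_j\|_{L^1}\to0$, then*
$$\int Rh_j\,d\mu\to0,\qquad\limsup_{K\to\infty}\frac1{\log K}\int\psi_K^2\,Rh_j\,dl\to0.$$

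*Proof.* Let $Z$ be the set of tangent pairs where the second fundamental form satisfies $\mathrm{II}_x(\theta,\theta)=0$. It is closed, and $\mu(Z)=0$ by (B).

Consider the map $(x,\theta,t)\mapsto x+t\theta$, with $(x,\theta)$ a tangent pair. For $t\ne0$, varying $t$ and $\theta$ produces every direction tangent to $\partial S$ at $x$. Moving along the geodesic with direction $\theta$ produces the normal component $\pm t\,\mathrm{II}_x(\theta,\theta)$. The map is therefore a submersion when $(x,\theta)\notin Z$ and $t\ne0$. The image of $\mu\times dt$, restricted to $|t|\le2$, is thus absolutely continuous. This proves the first assertion.

For the second, split $\psi_K$ by fine partitions of unity in $x$ and $\theta$. The pieces whose supports meet $Z$ sum to an edge filter whose symbol is arbitrarily small in $L^2(\mu)$. By (2.6), their contribution is arbitrarily small. Pieces whose supports contain no tangent pair contribute $o(\log K)$, again by (2.6). After further subdivision, it suffices to treat one piece
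$$w\,R\Lambda_K^m(\chi1_S),$$
with $\chi(x)w(\theta)$ supported near a tangent pair outside $Z$.

Apply the Morse lemma with parameters to a defining function of $S$ along nearby lines. In a suitable coordinate $t'$ on $l$, the set $S\cap l$ is locally $\{t'^2<r(l)\}$ or its complement. Here $r$ is smooth and $\nabla_yr\ne0$. Integrating in $t'$ gives
$$G:=w\,R(\chi1_S)=c_0+c_1r_+^{1/2},$$
with $c_0,c_1$ smooth and compactly supported in the chart.

Let $\Omega$ be a compact neighborhood of these supports within the chart. Put $\varrho=|r|$ on $\Omega$ and $\varrho=1$ elsewhere. For fixed $\theta$,
$$|G(y+z)-G(y)|\le C|z|^{1/2},\qquad|G(y+z)-G(y)-z\cdot\nabla G(y)|\le C|z|^2\varrho^{-3/2}.$$
The second bound is Taylor's theorem when $|z|$ is at most a small multiple of $\varrho$. Otherwise it follows from the first bound and $|\nabla G|\le C\varrho^{-1/2}$.

By (2.2), the filter acts on $G$ by convolution in $y$ with dilates of $Rk(\theta,\cdot)$. These kernels are uniformly Schwartz and have vanishing moments. The piece is therefore bounded in absolute value by
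$$C\int_1^K\min\big(\lambda^{-1/2},\lambda^{-2}\varrho^{-3/2}\big)\,d\lambda\le C(\varrho+K^{-1})^{-1/2}.$$
By the coarea formula, for every $r_0>0$ its contribution to the upper limit is at most
$$C\sup_{|c|\le r_0}\int_{\Omega\cap\{r=c\}}Rh_j,\tag{A.1}$$
where the integral is with respect to surface measure and $C$ is independent of $r_0$.

The hypersurface $\{r=0\}$ consists of tangent lines. As shown above, the map taking a line in it and a position on that line to a point of $\mathbb R^d$ is a submersion away from the point of tangency.

Fix $b>0$ and discard from each line an interval of length $2b$ about $t'=0$. By compactness, the submersion property holds uniformly on the remaining parts, for all $|c|\le r_0$, if $r_0$ is small enough. The image measures then have uniformly bounded densities. Hence (A.1) is at most $Cb+C_b\|h_j\|_{L^1}$. Let $j\to\infty$ and then $b\to0$. □
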